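# The Effective Dimension of Halfspaces under Weighted Majority Votes

Claude

*Autonomous unpublished manuscript*

## Abstract

A lifelong learner profits from its past only if few of its tasks have to be learned from scratch. When past predictors are combined by weighted majority votes, the number of such base tasks is governed by the effective dimension of the task sequence, which existing guarantees assume to be small. We ask how large it can be in a very benign case: halfspaces whose normal vectors share a $k$-dimensional subspace, all under the standard Gaussian distribution. If normal vectors are combined linearly, the answer is $k$. We show that for majority votes it is $2^{\tilde\Theta(k)}$ already at an inverse polynomial accuracy, and $k^{(1/\gamma)^{\Theta(1)}}$ at a small fixed accuracy $\gamma$. The lower bound holds for classification error, arbitrary real weights and every order of the tasks. A version of it holds for tasks that share the hidden layer of a neural network exactly. The proof rests on a differential equation that prevents the decision boundary of a vote from being flat.

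## 1 Introduction

An agent that solves many related prediction problems should find the later ones easier. A simple way to achieve this is to keep a pool of predictors. The agent tries to solve each new task by combining members of the pool. If that fails, it learns the task from scratch and adds the result to the pool. Both its memory and its sample complexity depend on how often this happens.

Balcan *et al.* [3] analyzed this scheme for halfspaces under isotropic log-concave distributions, combining the stored *normal vectors* linearly. Pentina and Urner [14] proposed to combine the stored *predictions* by a weighted majority vote, which makes sense for any hypothesis class and any marginal. Both works bound the size of the pool by an *effective dimension*. This is the length of the longest subsequence of tasks in which each is $\gamma$-far from all combinations of its predecessors.

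For linear combinations, the effective dimension is at most the dimension of the span of the normal vectors. For majority votes it enters as an assumption, and to our knowledge it has not been estimated even for halfspaces. It is therefore unclear whether the guarantee for votes covers the setting that it was designed to generalize.

In this work we ask: *if the tasks are halfspaces from a $k$-dimensional subspace, how many of them can each be far from every vote over the earlier ones?* Orthogonal normal vectors give $k$ such tasks, and a packing argument allows at most $O(1/\gamma)^k$. We show that the answer is exponential at inverse polynomial $\gamma$, even when every marginal is the standard Gaussian.

**Summary of our work** We construct $(k/s)^{\Omega(s)}$ halfspaces in $\mathbb R^k$, each at distance more than $s^{-40}$ from every vote over *all the others* (Section 4.1). We complement this with an upper bound of $k^{O(1/\gamma^2)}$ on the effective dimension. Thus it is polynomial in $k$ exactly when $\gamma$ stays bounded away from zero, and the degree of the polynomial is itself polynomial in $1/\gamma$. On our tasks the learner of [3] stores at most $k$ predictors, while the learner of [14] for unknown horizon never transfers anything. Section 4.2 draws a similar conclusion for tasks with a shared hidden layer.

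The main difficulty is that the weights are unrestricted and only the sign of the weighted sum matters. The sum may be huge on a tiny set at almost no cost, so correlation arguments do not apply directly. Dimension arguments do not apply either, since $k$ linear features represent every halfspace. We use a pointwise argument (Section 4.3). The low-degree part of the sum satisfies a differential equation, which makes its relative change across the target's boundary small. A correct vote must therefore be tiny along most of that boundary, and two anti-concentration estimates rule this out.

Section 5 shows that the earlier predictions do contain enough information. With unrestricted aggregation rules, the effective dimension is $\tilde O(k/\gamma)$.

## 2 Related Work

**Lifelong learning.** The model and the definition that we study are due to Pentina and Urner [14], building on Balcan *et al.* [3]. Cao *et al.* [5] improved the sample complexity of [3] and treated nonlinear features. Wang *et al.* [15] introduced a task-eluder dimension for a learner that refits its representation on stored data. These later works use real-valued features or refitted representations, and do not estimate the effective dimension of votes over earlier predictors.

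**Majority votes and fixed features.** Alon *et al.* [1] showed that richer aggregation rules can need fewer weak hypotheses in boosting than majority votes do. Yehudai and Shamir [16] proved lower bounds for approximating a single neuron by random features in squared loss. Such bounds do not carry over to classification error. Lower bounds for classification with fixed features, as in [4, 6], concern classes of large dimension complexity, whereas ours has dimension complexity at most $k$. Karchmer and Malach [8] study features that may be designed for a given prior over targets. In our question the features must be the other targets themselves.

**Techniques.** It is classical that ridge functions with directions on an algebraic variety satisfy differential equations [10]. Lemma 4 is a crude form of Kane's principle that a Gaussian polynomial is rarely much smaller than its derivatives [7]; see also [13]. Lemma 5 is a Gaussian relative of the dimension-free sublevel estimates of Nazarov *et al.* [11]. Our upper bounds use standard low-degree approximation and entropy arguments. The main contribution is the lower bound.

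## 3 Formal Setting

### 3.1 General notation and background

We write $\mu$ for the standard Gaussian measure on a Euclidean space and $\|f\|$ for the norm in $L^2(\mu)$. Constants $c,C$ and those hidden in $O(\cdot)$ are absolute and may change between occurrences.

Let $\psi_j$ be the orthonormal Hermite polynomials, and let $f^{[j]}$ be the Hermite component of $f$ of degree $j$. We use the following standard facts [2, 12].

* **(F1)** For unit vectors $v,v'$, the function $\psi_j(v\cdot x)$ has pure degree $j$, and $\mathbb E[\psi_j(v\cdot x)\psi_j(v'\cdot x)]=(v\cdot v')^j$. For a set $I$ of $j$ coordinates, $\mathbb E[\psi_j(v\cdot x)\prod_{i\in I}x_i]=\sqrt{j!}\prod_{i\in I}v_i$.
* **(F2)** We have $\operatorname{sign}=\sum_{j\text{ odd}}\sigma_j\psi_j$, where $\sqrt{j!}\,|\sigma_j|\ge\sqrt{2/\pi}$ and $\sigma_j^2=O(j^{-3/2})$. We put $\sigma_j=0$ for even $j$.
* **(F3)** A polynomial $f$ of degree at most $q$ satisfies $\|\partial_ef\|\le\sqrt q\,\|f\|$ for unit vectors $e$, and $\|f\|_{L^b}\le(b-1)^{q/2}\|f\|$ for $b\ge2$.
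* **(F4)** Let $x\sim\mu$ and $x'\sim\mu(\cdot\mid A)$ be independent. The law of $x\cos\theta+x'\sin\theta$ has relative entropy at most $\sin^2\theta\,\log(1/\mu(A))$ with respect to $\mu$.

We also use Cartan's minimum modulus estimate.

**Theorem 1** (Chapter I, Theorem 11 in [9]). *Let $F$ be holomorphic on $|z-z_0|\le2er_0$, with $F(z_0)\ne0$ and $|F|\le M|F(z_0)|$ there. For $0<\omega<1$,*
$$|F(z)|\ge|F(z_0)|\,M^{-2-\log(3e/(2\omega))}$$
*on $|z-z_0|\le r_0$, outside a family of discs whose radii sum to at most $4\omega r_0$.*

**Weighted majority votes** The set $\mathrm{MV}(h_1,\dots,h_n)$ consists of all classifiers $\operatorname{sign}(\sum_ia_ih_i)$ with $a_i\in\mathbb R$. Any fixed value of $\operatorname{sign}(0)$ may be used. We let $d_D(h,\mathcal F)=\min_{f\in\mathcal F}\Pr_D[h\ne f]$.

### 3.2 Effective dimension

All our tasks have a common marginal, so the discrepancy assumption of [14] holds with value zero. We identify a task with its labeling function.

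**Definition 1** ([14]). *A sequence $h_1,\dots,h_n$ is $\gamma$-separated under $D$ if $d_D(h_i,\mathrm{MV}(h_1,\dots,h_{i-1}))>\gamma$ for all $i$. The $\gamma$-effective dimension of a sequence is the greatest length of a $\gamma$-separated subsequence.*

**Definition 2.** *$\mathrm{ED}(k,\gamma)$ is the greatest $\gamma$-effective dimension under $\mu$ of a sequence of halfspaces $\operatorname{sign}(v\cdot x)$ with unit normal vectors $v\in\mathbb R^k$.*

By rotation invariance, nothing changes if the normal vectors lie in a $k$-dimensional subspace of a larger space.

## 4 Construction and dimension bounds

### 4.1 The tasks

Fix integers $s,m\ge2$. The domain has one coordinate $x_0$ and $s$ blocks of coordinates $x_{l,j}$, with $l\in[s]$ and $j\in[m]$. A word $u\in[m]^s$ selects one coordinate from each block:
$$v_u=\frac{e_0+\sum_{l=1}^se_{l,u_l}}{\sqrt{s+1}},\qquad h_u(x)=\operatorname{sign}(v_u\cdot x).$$
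We call $\mathcal U\subseteq[m]^s$ a *code* if distinct words in it agree in fewer than $s/200$ positions. The next two theorems are our main results. They are proved in Section 4.3.

**Theorem 2.** *There is a constant $s_0$ such that for all $s\ge s_0$, all $m$, every code $\mathcal U\subseteq[m]^s$ and every $u\in\mathcal U$,*
$$d_\mu\big(h_u,\ \mathrm{MV}(h_{u'}:u'\in\mathcal U\setminus\{u\})\big)>s^{-40}.$$

**Theorem 3.** *There is a constant $C$ such that for all $k$ and $0<\gamma<1/2$:*

* *$\mathrm{ED}(k,\gamma)\ge(k/s)^{s/400}$ for every integer $s$ with $C\le s\le\min\{\gamma^{-1/40},k/C\}$.*
* *$\mathrm{ED}(k,\gamma)\le\frac4\gamma\binom{k+K}{k}$, where $K=\lceil C/\gamma^2\rceil$.*

**Discussion** Taking $s=\lfloor k/C\rfloor$ gives
$$2^{\Omega(k)}\le\mathrm{ED}(k,k^{-40})\le2^{O(k\log k)}.$$
The bound in Theorem 2 does not depend on $m$, so it also applies at constant accuracy. For small fixed $\gamma$ and $k\to\infty$,
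$$k^{\Omega(\gamma^{-1/40})}\le\mathrm{ED}(k,\gamma)\le k^{O(\gamma^{-2})}.$$

The lower bound constrains the algorithms of [14], and not only their analysis.

**Corollary 1.** *Present the tasks of Theorem 2 in any order, and let $\epsilon\le s^{-40}/2$. Suppose a learner stores predictors for some earlier tasks, and their errors sum to at most $\epsilon$. Then every vote over them has error more than $\epsilon$ on the current task.*

*Proof.* Replacing each stored predictor by its target changes a vote on a set of measure at most $\epsilon$. Now apply Theorem 2. □

The algorithm of [14] for unknown horizon keeps the sum of these errors below $\epsilon/8$ with high probability. It therefore learns all $|\mathcal U|$ tasks from scratch. Their algorithm with a guessed dimension $\kappa$ uses accuracy $\epsilon/(8\kappa)$, so it learns the first $\min\{|\mathcal U|,8\kappa\}$ tasks from scratch. The algorithm of [3] does so at most $sm+1$ times.

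### 4.2 Neural networks

A pool of halfspaces can be read as the hidden layer of a network with sign activations [14]. One might hope that tasks which share a hidden layer of width $k$ have effective dimension polynomial in $k$. This fails even for the hidden units $\operatorname{sign}(x_1),\dots,\operatorname{sign}(x_k)$, which are independent uniform signs under $\mu$.

**Corollary 2.** *There is $c>0$ such that, for all large $k$, there are at least $2^{k^c}$ weighted majority votes of $k$ independent uniform signs, each at distance more than $k^{-1/3}$ from every vote over the others.*

The proof is in Section F of the supplementary material.

### 4.3 Analysis

Throughout, $s$ is larger than a suitable absolute constant. After permuting the coordinates in each block, the target word is $\mathbf 1=(1,\dots,1)$. Put $w=v_{\mathbf 1}$ and $\mathcal U'=\mathcal U\setminus\{\mathbf 1\}$, and consider
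$$G=\sum_{u\in\mathcal U'}a_uh_u.$$
If $G=0$ almost everywhere, the vote has error at least $1/2$. We may therefore normalize $\|G\|=1$. Let $q$ be the odd element of $\{s^2,s^2+1\}$, and set
$$\alpha=\Big(\sum_ua_u^2\Big)^{1/2},\qquad\tau=2^{-q/5},\qquad\nu=\max\{\alpha,\tau\},\qquad\eta=s^{-36}.$$
With $p=\sum_{j\le q}\sigma_j\psi_j$ and $r=\operatorname{sign}-p$, split $G=P+Z$, where
$$P(x)=\sum_ua_up(v_u\cdot x)=\sum_{j\le q}G^{[j]}(x),\qquad Z(x)=\sum_ua_ur(v_u\cdot x).$$

Every point has the form $x=y+\lambda e_0$ with $y\in w^\perp$ and $\lambda=x_0+\sum_lx_{l,1}$. In probabilistic statements, $y$ is a standard Gaussian vector in $w^\perp$. Define
$$B_l=\partial_0-\partial_{l,1},\qquad\mathcal N_l=\sum_{j\ge2}(x_{l,j}\partial_{l,j}-\partial_{l,j}^2),\qquad\mathcal L=\sum_{l=1}^s(\mathcal N_l+B_l^2-x_{l,1}B_l)B_l.$$
These operators differentiate only along $w^\perp$, and they commute with $\partial_0$. Put $R=qG^{[q]}$. Let $P_j$ and $R_j$ be the restrictions of $\partial_0^jP$ and $\partial_0^jR$ to $w^\perp$.

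The first lemma expresses derivatives across the target's boundary through derivatives along it.

**Lemma 1.** *For all $j\ge0$, $\ (j+1)P_{j+1}=R_{j+1}-\mathcal LP_j$.*

*Proof.* Since $q$ is odd, $p$ is also the projection of $\operatorname{sign}$ onto degrees at most $q+1$. For a polynomial $g$ of degree less than $q$ and $t\sim N(0,1)$, integration by parts gives
$$\mathbb E[tp'g]=\mathbb E\big[p\,(t^2g-(tg)')\big]=\mathbb E\big[\operatorname{sign}(t)\,(t^2g-(tg)')\big]=0.$$
The last step holds on each half-line, because $tg$ vanishes at $0$. So $tp'$ is a multiple of $\psi_q$, and comparing leading coefficients gives $tp'=q\sigma_q\psi_q$. Hence $x\cdot\nabla P=R$.

Substituting $\partial_{l,1}=\partial_0-B_l$, we have
$$x\cdot\nabla=\lambda\partial_0+\sum_l\mathcal K_l,\qquad\mathcal K_l=\sum_{j\ge2}x_{l,j}\partial_{l,j}-x_{l,1}B_l.$$
Let $f$ be a polynomial in $v_u\cdot x$, and note that $\partial_0f$ is one too. If $u_l=1$, then $B_l$ and $\mathcal K_l$ annihilate all such functions. If $u_l\ne1$, then $B_l=\partial_0$ and $\sum_{j\ge2}\partial_{l,j}^2=B_l^2$ on all such functions. In both cases
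$$\partial_0\mathcal K_lf=\mathcal K_l\partial_0f=\mathcal K_lB_lf=(\mathcal N_l+B_l^2-x_{l,1}B_l)B_lf.$$
By linearity, $\partial_0R=\partial_0(\lambda\partial_0P)+\mathcal LP$. Apply $\partial_0^j$ and set $\lambda=0$. □

The next two lemmas use that the target is not among the voters. The first shows that $Z$ changes little across $w^\perp$. The second shows that the voters cannot cancel on almost all of $w^\perp$.

**Lemma 2.** *(a) For all $j$, $\|G^{[j]}\|^2\le\sigma_j^2(\alpha^2+s^{5s}100^{-j})$. In particular, $\|Z\|\le2\nu$ and $\|R\|\le2q\nu$.*

*(b) We have $\mathbb EZ(y)^2=O(\nu^2)$. For $|\lambda|\le\eta$, we have $\mathbb E(Z(y+\lambda e_0)-Z(y))^2=O(\eta\nu^2)$.*

**Lemma 3.** *If $\alpha\ge\tau$, then $\Pr[|G(y)|\ge\alpha/(2q)]\ge1/(64q)$.*

The last two lemmas concern polynomials on any Euclidean space.

**Lemma 4.** *Let $f$ have degree at most $q$, let $e$ be a unit vector, and let $T\ge2q$. Let $\mathcal N=\sum_{i\in I}(x_i\partial_i-\partial_i^2)$ for a set $I$ of orthonormal coordinates. Each of the sets $\{|\partial_ef|>T|f|\}$ and $\{|\mathcal Nf|>2T^2|f|\}$ has Gaussian measure $O(q^2/T)$.*

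**Lemma 5.** *Let $H\ge3$, and let $f$ be a polynomial with $\|f\|\ge1/2$ and $\|f^{[j]}\|\le H2^{-j/5}$ for all $j$. For $1/H\le\delta\le1/2$,*
$$\mu\big(|f|\le(\delta/\log H)^{C\log H}\big)\le C\delta.$$

Lemmas 2–5 are proved in Sections A–E of the supplementary material.

*Proof of Theorem 2.* Suppose that $\operatorname{sign}G$ has error at most $s^{-40}$ on the target. Put
$$\beta=s^{-3},\qquad T=s^{10},\qquad\Lambda=8sT^3=8s^{31}.$$

**1.** *The vote changes sign across most of the boundary.* Under $\mu$, the coordinate $\lambda$ has law $N(0,s+1)$. Its density is at least $1/(3\sqrt{s+1})$ on $[-\eta,\eta]$. So for some $\lambda_0\in(0,\eta]$, the conditional errors given $\lambda=\lambda_0$ and $\lambda=-\lambda_0$ sum to at most $3\sqrt{s+1}\,s^{-40}/\eta=O(\beta)$.

For fixed $\lambda$, the law of $y+\lambda e_0$ is the conditional law of $x$, translated within its hyperplane by a vector of length at most $|\lambda|$. The two laws are thus within total variation distance $|\lambda|$. Hence, with probability $1-O(\beta)$,
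$$G(y+\lambda_0e_0)\ge0\ge G(y-\lambda_0e_0).\tag{1}$$

**2.** *The polynomial part hardly changes.* For each $j<q$ and $l\le s$, apply Lemma 4 in $w^\perp$. Use the direction $(e_0-e_{l,1})/\sqrt2$ for the polynomials $P_j$, $B_lP_j$ and $B_l^2P_j$, and the operator $\mathcal N_l$ for $B_lP_j$. Require also that $|y_{l,1}|\le T$ for all $l$. The total failure probability is $O(sq^3/T)=O(\beta)$. On the remaining event, for all $j<q$,
$$|\mathcal LP_j(y)|\le s(2\sqrt2+2\sqrt2+2)T^3|P_j(y)|\le\Lambda|P_j(y)|.$$

A polynomial $f$ of degree at most $q$ can be written as $f(y+zw)=\sum_{i\le q}f_i(y)\psi_i(z)$. Since $|\psi_i(0)|\le1$, this gives $\mathbb Ef(y)^2\le(q+1)\|f\|^2$. By (F3) and Lemma 2(a), it follows that $\mathbb ER_j(y)^2\le8q^{j+3}\nu^2$. So $|R_j(y)|\le\Lambda^j\nu$ for all $j\ge1$, except with probability at most $\sum_{j\ge1}8q^{j+3}\Lambda^{-2j}=O(\beta)$.

On these events, Lemma 1 and induction give $|P_j(y)|\le\Lambda^j(|P(y)|+\nu)$ for all $j\le q$. Since $\Lambda\eta\le1/4$, Taylor's formula yields
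$$|P(y+\lambda e_0)-P(y)|\le2\Lambda\eta\,(|P(y)|+\nu)\quad\text{for all }|\lambda|\le\eta.\tag{2}$$

**3.** *The weighted sum is tiny on most of the boundary.* By Lemma 2(b), with probability $1-O(\beta)$,
$$|Z(y)|\le\nu/\sqrt\beta,\qquad|Z(y\pm\lambda_0e_0)-Z(y)|\le\nu\sqrt{\eta/\beta}.\tag{3}$$
Let $\mathcal E$ be the event that (1), (2) and (3) hold, so that $\Pr[\mathcal E]=1-O(\beta)$. On $\mathcal E$,
$$|G(y)|\le\max_\pm|G(y\pm\lambda_0e_0)-G(y)|\le2\Lambda\eta\big(|G(y)|+2\nu/\sqrt\beta\big)+\nu\sqrt{\eta/\beta}.$$
Rearranging gives
$$|G(y)|\le(8\Lambda\eta+2\sqrt\eta)\,\nu/\sqrt\beta\le\beta\nu.\tag{4}$$

**4.** *The case $\alpha\ge\tau$.* Here $\nu=\alpha$. Since $\beta<1/(2q)$, inequality (4) gives $\Pr[|G(y)|\ge\alpha/(2q)]=O(s^{-3})$. This contradicts Lemma 3.

**5.** *The case $\alpha<\tau$.* Here $\nu=\tau$. On $\mathcal E$, inequalities (2)–(4) give $|P(y+\lambda e_0)|\le s^2\tau$ for all $|\lambda|\le\eta$. By the density and total variation bounds from step 1,
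$$\mu(|P|\le s^2\tau)\ge\frac{2\eta}{3\sqrt{s+1}}\cdot\frac12\ge s^{-37}.\tag{5}$$
Lemma 2(a) gives $\|P\|\ge1-2\tau\ge1/2$. For $j\le q$, it also gives
$$\|P^{[j]}\|\le\tau+s^{5s/2}10^{-j}\le s^{3s}2^{-j/5}.$$
Lemma 5 with $H=s^{3s}$ and $\delta=s^{-38}$ now shows that
$$\mu\big(|P|\le e^{-Cs\log^2s}\big)=O(s^{-38}).$$
Since $s^2\tau=e^{-\Omega(s^2)}$, this contradicts (5). □

*Proof of Theorem 3.* **1.** Let $m=\lfloor(k-1)/s\rfloor\ge k/(2s)$ and $t=\lceil s/200\rceil$. At most $\binom stm^{s-t}\le600^tm^{s-t}$ words agree with a given word in $t$ or more positions. Greedy selection gives a code of size at least $(m/600)^t$. This is at least $(k/s)^{s/400}$ when $k/s\ge1200^2$. By Theorem 2, every ordering of the code's tasks is $\gamma$-separated.

**2.** Let $h_1,\dots,h_n$ be $\gamma$-separated. Since $\Pr[\operatorname{sign}g\ne h_i]\le\|g-h_i\|^2$, each $h_i$ has $L^2$ distance at least $\sqrt\gamma$ from the span of its predecessors. The Gram–Schmidt process thus gives orthonormal functions $g_i$ with $\langle g_i,h_i\rangle\ge\sqrt\gamma$.

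Let $\Pi$ be the projection onto polynomials of degree at most $K$. By (F2), $\|h_i-\Pi h_i\|^2=O(K^{-1/2})\le\gamma/4$. Hence $\|\Pi g_i\|\ge\sqrt\gamma/2$, and
$$\frac{n\gamma}4\le\sum_i\|\Pi g_i\|^2\le\operatorname{rank}\Pi=\binom{k+K}k.\qquad\square$$

## 5 Lifelong learning with other aggregation rules

A vote sees only the labels that earlier predictors assign, and not their real-valued margins. The following observation shows that this loss of information does not explain the lower bound.

**Theorem 4.** *Let $D$ be any distribution on $\mathbb R^k$, let $0<\gamma<1/2$, and let $h_1,\dots,h_n$ be homogeneous halfspaces. Suppose that for each $i$, every function of $h_1(x),\dots,h_{i-1}(x)$ has error more than $\gamma$ on $h_i$. Then $n=O\big(\frac k\gamma\log\frac1\gamma\big)$.*

*Proof.* Assume $n\ge k$. The binary entropy of $t$ is at least $2\min\{t,1-t\}$ bits. So each $h_i(x)$ has conditional entropy at least $2\gamma$ given the earlier labels. By Sauer's lemma for the dual class, the vector of all $n$ labels takes at most $(en/k)^k$ values. The chain rule gives $2\gamma n\le k\log_2(en/k)$, which implies the claim. □

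## 6 Conclusion

We have shown that replacing linear combinations by majority votes can raise the effective dimension from $k$ to $2^{\Omega(k)}$, without any noise or shift between marginals. Neither a shared subspace nor a shared hidden layer therefore ensures a small effective dimension for votes. The obstruction belongs to the voting rule, and other lifelong learners avoid it.

Our exponents $1/40$ and $2$ do not match, and we have not optimized the constants. Finding the true power of $1/\gamma$ in the degree remains open. It is also open whether one additional layer of votes, of polynomial width, brings the effective dimension down to $\mathrm{poly}(k/\gamma)$.

# Supplementary Material

We keep the notation of Section 4.3.

## A Cross terms

A function $\kappa$ on $(\mathcal U')^n$ is a *pattern function* if $\kappa(u^1,\dots,u^n)$ depends only on which of the equalities $u^i_l=u^{i'}_l$ and $u^i_l=1$ hold. In particular, any function of the Gram matrix of $w,v_{u^1},\dots,v_{u^n}$ is a pattern function. The next claim makes our estimates independent of $m$.

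**Claim 1.** *For $n\le4$ and every pattern function $\kappa$,*
$$\Big|\sum_{u^1,\dots,u^n}\kappa(u^1,\dots,u^n)\,a_{u^1}\cdots a_{u^n}\Big|\le s^{5s}\max|\kappa|.$$

*Proof.* Put $a_u=0$ outside $\mathcal U'$. For $S\subseteq[s]$ and $z\in[m]^S$, define the marginal $a^S(z)=\sum_{u:\,u_S=z}a_u$. Let $j$ be the odd element of $\{|S|,|S|+1\}$. The functions $\chi_z=x_0^{j-|S|}\prod_{l\in S}x_{l,z_l}$ are orthonormal, and (F1) gives
$$\langle G,\chi_z\rangle=\sqrt{j!}\,\sigma_j\,(s+1)^{-j/2}a^S(z).$$
By Bessel's inequality and (F2), $\|a^S\|_{\ell_2}\le\sqrt{\pi/2}\,(s+1)^{(s+1)/2}\le s^s$.

Regard $\kappa$ as a function of at most $10s$ indicators of equalities, with value zero on patterns that do not occur. The absolute values of the coefficients in its multilinear expansion sum to at most $3^{10s}\max|\kappa|$. Since $3^{10}\le s$, it suffices to bound the sum for one monomial by $s^{4s}$.

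A monomial identifies some letters within each position and fixes some letters to $1$. Summing over the unconstrained letters replaces each factor $a$ by a marginal, possibly with some arguments fixed. Every remaining summation index occurs in at least two factors. Eliminate these indices one at a time, using
$$\sum_t\prod_{i=1}^b|f_i(t)|\le\prod_{i=1}^b\Big(\sum_tf_i(t)^2\Big)^{1/2}\qquad(b\ge2).$$
Each step preserves the $\ell_2$ norm of each factor. The result is at most the product of $n$ norms of marginals, which is at most $s^{4s}$. □

**Claim 2.** *Let $X\sim N(b,\Sigma)$ in dimension at most $8$, with $|b|\le1$ and $\|\Sigma-I\|_{\rm op}\le1/8$. If $F\in L^2(\mu)$ is orthogonal to all polynomials of degree less than $q$, then $|\mathbb EF(X)|\le C2^{-q}\|F\|$.*

*Proof.* Write $X=X'/2+(\sqrt3/2)g$, with independent $g\sim\mu$ and $X'\sim N(2b,4\Sigma-3I)$. The covariance of $X'$ has eigenvalues in $[1/2,3/2]$. Its density with respect to $\mu$ therefore has norm at most $C$. Averaging over $g$ applies the Gaussian noise operator, which multiplies $F^{[j]}$ by $2^{-j}$. The Cauchy–Schwarz inequality completes the proof. □

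Distinct words of a code satisfy $1/(s+1)\le v_u\cdot v_{u'}\le1/100$. Writing $\rho_u=v_u\cdot w$, we have
$$\operatorname{Cov}(v_u\cdot y,\,v_{u'}\cdot y)=v_u\cdot v_{u'}-\rho_u\rho_{u'}.$$
So for at most four distinct words of $\mathcal U'$, the covariance matrix of the variables $v_u\cdot y$ is within $4/100$ of the identity in operator norm. Claim 2 thus applies to them. We will also use that, for any fixed $C$ and large $s$,
$$Cs^{5s}2^{-q}\le\tau^4\le\eta\nu^2.\tag{6}$$

## B Proof of Lemma 2

(a) By (F1), $\|G^{[j]}\|^2=\sigma_j^2\sum_{u,u'}a_ua_{u'}(v_u\cdot v_{u'})^j$. The diagonal of the sum equals $\alpha^2$, and Claim 1 bounds the rest by $s^{5s}100^{-j}$. The bounds on $Z$ and $R$ follow from (6) and $\sum_j\sigma_j^2=1$.

(b) Expand either second moment as a sum over pairs $u,u'$. For $u\ne u'$, the coefficient of $a_ua_{u'}$ is a signed sum of at most four expectations
$$\mathbb E[r(v_u\cdot y+b)\,r(v_{u'}\cdot y+b')],\qquad b,b'\in\{0,\lambda/\sqrt{s+1}\}.$$
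Each is a pattern function and is $O(2^{-q})$ by Claim 2. By Claim 1 and (6), these pairs contribute at most $\eta\nu^2$.

For the diagonal, let $t=v_u\cdot y\sim N(0,1-\rho_u^2)$. For $|b|\le\eta\le\rho_u$, the density of $t+b$ with respect to $N(0,1)$ is at most
$$(1-\rho_u^2)^{-1/2}\exp\big(b^2/(2\rho_u^2)\big)\le2.$$
Hence $\mathbb Er(t)^2\le2$. Integrating $p'$ along the shift and using (F3) gives
$$\mathbb E(p(t+b)-p(t))^2\le2b^2\|p'\|^2\le2q\eta^2\le\eta.$$
Also, $\operatorname{sign}(t+b)\ne\operatorname{sign}(t)$ with probability $O(\eta)$. So $\mathbb E(r(t+b)-r(t))^2=O(\eta)$. The two diagonal contributions are therefore $O(\alpha^2)$ and $O(\eta\alpha^2)$. □

## C Proof of Lemma 3

On $\mathbb R^2$, define
$$\phi(t,t')=\sum_{i=0}^{q-1}(-1)^i\operatorname{sign}\big(t\cos(\pi i/q)+t'\sin(\pi i/q)\big).$$
For almost every $(t,t')$, the sequence of signs changes at most once. Since $q$ is odd, this gives $\phi=\pm1$ almost everywhere. Rotation by $\pi/q$ turns $\phi$ into $-\phi$, so all angular frequencies of $\phi$ are odd multiples of $q$. Thus $\phi$ is orthogonal to all polynomials of degree less than $q$.

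Let $y'$ be an independent copy of $y$, and put $\xi_u=\phi(v_u\cdot y,v_u\cdot y')$. Then
$$Y:=\sum_ua_u\xi_u=\sum_{i=0}^{q-1}(-1)^iG\big(y\cos(\pi i/q)+y'\sin(\pi i/q)\big).\tag{7}$$
By Claim 2, a product of the $\xi_u$ over two or four distinct words has expectation $O(2^{-q})$. Since $\xi_u^2=1$, this covers all terms of $\mathbb EY^2$ and $\mathbb EY^4$ in which the words do not pair up. These expectations are pattern functions, so Claim 1 and (6) give
$$\mathbb EY^2\ge\alpha^2-\tau^4\ge\alpha^2/2,\qquad\mathbb EY^4\le3\alpha^4+\tau^4\le4\alpha^4.$$
By the Paley–Zygmund inequality, $|Y|\ge\alpha/2$ with probability at least $1/64$. In that event, one of the $q$ terms on the right of (7) has absolute value at least $\alpha/(2q)$. Each argument of $G$ in (7) has the law of $y$, so a union bound proves the lemma. □

## D Proof of Lemma 4

Restrict $f$ to a line in direction $e$. Unless the restriction is zero, $f'/f=\sum_i(t-\zeta_i)^{-1}$, where the sum is over at most $q$ complex roots. So $|f'|>T|f|$ forces $t$ to be within $q/T$ of a root. This has probability $O(q^2/T)$, which proves the first assertion.

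Next, let $F$ be a nonzero trigonometric polynomial of degree at most $q$. Factoring it gives $|F'/F|\le q+\sum_i|e^{\mathrm i\theta}-\zeta_i|^{-1}$, with at most $2q$ terms. So $|F'|>T|F|$ on an $O(q^2/T)$ fraction of the circle. This also holds trivially for $F=0$. Applying it to $F$ and $F'$ shows that $|F''|>T^2|F|$ on an $O(q^2/T)$ fraction.

Let $x,x'$ be independent Gaussian vectors, and take
$$F(\theta)=f(x_I\cos\theta+x'_I\sin\theta,\ x_{I^c}).$$
The law of $F$ is invariant under shifts of $\theta$. Hence $\Pr[|F''(0)|>T^2|f(x)|]=O(q^2/T)$.

Given $x$, the value $F''(0)$ is a quadratic polynomial in $x'$ with mean $-\mathcal Nf(x)$. By (F3) and the Paley–Zygmund inequality, $|F''(0)|\ge|\mathcal Nf(x)|/2$ with conditional probability at least $1/144$. The second assertion follows. □

## E Proof of Lemma 5

**1.** Since $\sqrt{1.2}<2^{1/5}$, summing (F3) over the components gives $\|f\|_{L^{2.2}}=O(H)$. Let $A=\{|f|\ge1/4\}$. Hölder's inequality gives
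$$\frac14\le\|f\|^2\le\frac1{16}+\|f\|_{L^{2.2}}^2\,\mu(A)^{1/11}.$$
Hence $\mu(A)\ge H^{-O(1)}$.

**2.** For independent $x,x'\sim\mu$, write
$$F(\theta)=f(x\cos\theta+x'\sin\theta)=\sum_n\hat F_ne^{\mathrm in\theta}.$$
The component $f^{[j]}$ contributes only to frequencies $|n|\le j$. So $\mathbb E|\hat F_n|\le\sum_{j\ge|n|}\|f^{[j]}\|=O(H2^{-|n|/5})$. Since $e^{1/10}<2^{1/5}$, the supremum of $|F|$ on the strip $|\operatorname{Im}\theta|\le1/10$ has expectation $O(H)$.

From now on, condition on $x'\in A$. Then $|F(\pi/2)|\ge1/4$. By Markov's inequality, the supremum on the strip is at most $H^{O(1)}$, except with conditional probability $1/H\le\delta$.

**3.** Fix an $F$ with these two properties, and let $r_0=1/60$, so that $2er_0<1/10$. Suppose that $|F(z_0)|\ge H^{-O(1)}$ at a real point $z_0$. Theorem 1 with $\omega=1/20$ gives a point of $[z_0-r_0,z_0-r_0/2]$ with the same property, for a larger constant. Starting at $\pi/2$, we obtain a bounded number of such points whose $r_0$-neighborhoods cover $[0,\pi/2]$.

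Put $\theta_0=\delta/\sqrt{\log H}$, and apply Theorem 1 at each of these points with $\omega=\delta\theta_0$. This shows that $|F|>(\delta/\log H)^{C\log H}$ on all but an $O(\delta)$ fraction of $[0,\theta_0]$.

**4.** Draw $\theta$ uniformly from $[0,\theta_0]$, and let $X=x\cos\theta+x'\sin\theta$. By steps 2 and 3, $|f(X)|\le(\delta/\log H)^{C\log H}$ with probability $O(\delta)$. By (F4) and Pinsker's inequality, the law of $X$ is within total variation distance $O(\theta_0\sqrt{\log H})=O(\delta)$ of $\mu$. □

## F Proof of Corollary 2

Take $m=1200$, $k_0=sm+1$ and $\gamma=s^{-40}$. Greedy selection gives a code with $n=\lceil2^{s/200}\rceil$ words. For independent uniform signs $b_i,b'_j$, put
$$X=\frac1{\sqrt M}\Big(\sum_{i=1}^Mb_i+\sum_{j\ge1}2^{-j}b'_j\Big).$$
The second sum is uniform on $[-1,1]$. By the de Moivre–Laplace local limit theorem, the density of $X$ is uniformly within $O(M^{-1/2})$ of the standard normal density. Both laws have mass $O(M^{-1/3})$ outside $[-M^{1/6},M^{1/6}]$. Their total variation distance is therefore $O(M^{-1/3})$. With $M=\lceil C(k_0/\gamma)^3\rceil$, a vector $\mathbf X$ of $k_0$ independent copies is within $\gamma/8$ of $\mu$.

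Obtain $\mathbf X'$ by cutting each series off after $J$ terms. Then $|v_u\cdot(\mathbf X-\mathbf X')|\le\sqrt{k_0}\,2^{-J}$ for all $u$. The probability that some task labels $\mathbf X$ and $\mathbf X'$ differently is at most $\gamma/8+n\sqrt{k_0}\,2^{-J}$. This is at most $\gamma/4$ for a suitable $J=O(s)$.

By Theorem 2, each $h_u(\mathbf X')$ is thus at distance more than $\gamma/2$ from every vote over the others. Each is also a weighted majority vote of the same $k_0(M+J)=O(s^{124})$ signs. Choosing $s=\lfloor ck^{1/124}\rfloor$ for a small constant $c$ uses at most $k$ signs and gives $\gamma/2\ge k^{-1/3}$ for large $k$. □
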